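\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\top}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bmhead}[1]{\paragraph{#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Rate Decoupling for the Global Minimum-Variance Portfolio under Heavy-Tailed Common Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
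\maketitle

\begin{abstract}
When returns have tail index $\kappa\in(2,4)$, their covariance cannot be estimated uniformly faster than $n^{-(\kappa-2)/\kappa}$, and the plug-in global minimum-variance portfolio (GMVP) can have regret of order $n^{-2(\kappa-2)/\kappa}$. We show that the portfolio can be learned polynomially faster when the heaviest tails come from a common volatility, and we determine how much faster. Returns on $p$ assets are modelled as a scalar volatility with tail index $\kappa$ times an independent shock vector with $q\ge\kappa$ moments. Both laws are unknown, and no symmetry or norm concentration is assumed. Uniformly in $p$, the minimax relative regret is $(p/n)^{2(q-2)/(2q-\kappa)+o(1)}$. For sub-Gaussian shocks it is
\[
(p/n)^{\,1-\left(\frac{4-\kappa}{\kappa}+o(1)\right)/\log\log(n/p)},
\]
so the usual heavy-tail loss in the exponent is divided by $\log\log(n/p)$. When the location is known, a sequence of linear programmes of polynomial size attains these rates. In the skew-$t$ model recently used to argue that decision-focused estimation improves only constants, it has regret $p/n$ up to logarithms. The method estimates moments of complex order below two, cancels the volatility between pairs of portfolios, and continues the result analytically to order two.
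\end{abstract}

\noindent\textbf{Keywords:} Global minimum-variance portfolio, Minimax regret, Heavy tails, Scale mixture, Mellin transform, Decision-focused learning

\smallskip\noindent\textbf{JEL Classification:} C13, C14, C58, G11

\section{Introduction}\label{sec:intro}

A minimum-variance investor needs only part of the covariance matrix. \citet{fonseca2026} identified that part: the weights $w$ respond to an estimation error $E$ through the component of $Ew$ orthogonal to $\one$. In particular, an error in the overall scale costs nothing. It is natural to hope that this makes the portfolio easier to learn than the matrix when returns are heavy-tailed. Fonseca examined the question in a skew-$t$ model with tail index $\kappa\in(2,4)$. He obtained regret $n^{-2(\kappa-2)/\kappa}$ for the sample covariance, the square of the operator-norm rate, and concluded that attention to the decision improves constants only.

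That analysis concerns one estimator. We ask what the best estimator can do. In the skew-$t$ model, as in single-factor stochastic volatility models, the heavy tails come from a scalar $R$ that multiplies a vector of shocks $Y$. The quantity $\E R^2$ is hard to estimate, and it lies in a direction the portfolio ignores. The obstacle is that $R$ is not observed. For elliptical shocks one can divide each observation by its length. For general shocks this is inconsistent, because the length of $Y$ is related to its direction and so carries information about the portfolio.

We determine the minimax regret exponent for general shocks. The starting point is that the ratio
\begin{equation}\label{eq:ratio}
\frac{\E|R\,u\T Y|^s}{\E|R\,v\T Y|^s}=\frac{\E|u\T Y|^s}{\E|v\T Y|^s}
\end{equation}
does not involve the volatility. The decision needs this ratio at $s=2$. The moments on the left can be estimated at essentially the parametric rate for $\Re s\le\kappa/2$, while those on the right are analytic as far as the shocks have moments. The problem thus becomes one of analytic continuation.

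\bmhead{Contributions}
\begin{enumerate}
\item \textbf{The minimax exponent} (Theorem~\ref{thm:main}(a)). For shocks with $q$ moments, the regret exponent in $p/n$ is $1-(4-\kappa)/(2q-\kappa)$. It exceeds the plug-in exponent whenever $q>\kappa$. It stays positive at $\kappa=2$, where the covariance has no uniformly consistent estimator.
\item \textbf{The sharp rate for light-tailed shocks} (Theorem~\ref{thm:main}(b)). For sub-Gaussian shocks the exponent tends to one. The parametric rate is nevertheless missed by more than any power of a logarithm, and we find the leading constant in the correction.
\item \textbf{Two optimal rules} (Theorems~\ref{thm:md} and~\ref{thm:lp}). The first has exponential confidence and allows an unknown location and serially dependent volatility. The second uses linear programming and never forms a covariance matrix.
\item \textbf{Decoupling in the skew-$t$ model} (Proposition~\ref{prop:skew}). In the model of \citet{fonseca2026}, both rules have regret $p/n$ up to logarithms, while the plug-in rate $n^{-2(\kappa-2)/\kappa}$ is sharp for the sample covariance.
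\end{enumerate}

\bmhead{Organisation}
Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:setup} and~\ref{sec:main} give the model and the main theorem. Section~\ref{sec:cont} proves the continuation inequality, which Section~\ref{sec:upper} turns into estimators. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:skew} treats skew-$t$ returns. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results and conclude.

\section{Background and related work}\label{sec:background}

\subsection{Estimation with fewer than four moments}

With more than four moments, covariance matrices can be estimated at Gaussian rates \citep{abdalla2022}. With fewer, the rates are slower. \citet{tikhomirov2018} analyses the sample covariance in this regime, and \citet{devroye2016} and \citet{chera2022} give the limits of mean estimation without a variance. The GMVP can be written as a regression, for which \citet{tajdini2026} obtain optimal rates under infinite-variance noise. Their parameter-estimation bounds require conditionally centred noise and covariates with four moments. Neither condition holds here.

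\subsection{Removing a common scale}

For elliptical data, the estimator of \citet{tyler1987} recovers the covariance up to scale whatever the radial law, at a nearly optimal rate \citep{franks2020}. Decoupling is therefore known in that case. \citet{ding2024} exploit it for minimum-variance portfolios in elliptical factor models with slightly more than two moments. They estimate each volatility from the cross-section, and their error bound contains a term $\sqrt{(\log p)/p}$. \citet{romanov2023} analyse Tyler's estimator for certain non-elliptical scale mixtures in high dimension, under concentration assumptions on the shocks. These results rely on elliptical symmetry or on concentration of a norm of the shock. We use neither, and our results include $p=2$.

\subsection{Decision-focused learning and deconvolution}

\citet{kim2025} train covariance models on the GMVP objective and report empirical gains. The closest work to ours is \citet{fonseca2026}, from which we take the regret identity, the decision geometry and the question of decoupling.

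Mellin transforms are the standard tool for multiplicative noise. In that literature the noise law is typically known \citep{belomestny2020} or is learned from additional data \citep{brenner2023,johannes2026}. Our way of cancelling an unknown common factor is the cross-relation of blind channel identification \citep{xu1995}. Analytic continuation has produced sharp error exponents in other problems \citep{polyanskiy2017,demanet2019}. The additional difficulty here is that the Mellin transform of the volatility is unknown and may vanish or decay very fast. Bounding this effect, and showing that the bound is attained, produces the iterated logarithm. To our knowledge, the minimax rate for general scale mixtures has not been determined before.

\section{Setup and the minimax regret}\label{sec:setup}

Fix $\kappa\in[2,4)$, $q\in[\kappa,\infty]$ with $q>2$, and $K,L\ge1$. Returns on $p\ge2$ assets have the form
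\[
X=\mu+RY,
\]
where the volatility $R>0$ and the shock $Y\in\R^p$ are independent. We assume:
\begin{enumerate}
\item[(V)] $\Prob(R\ge1)\ge\frac12$, and $\Prob(R>x)\le(K/x)^\kappa$ for all $x>0$.
\item[(S)] $\Lambda=\E YY\T\succ0$, and $\|u\T Y\|_{L^k}\le L\sqrt k\,\|u\|_\Lambda$ for all $u\in\R^p$ and all finite $k\in[2,q]$.
\end{enumerate}
Here $\|u\|_\Lambda^2=u\T\Lambda u$. The first half of (V) is a normalisation, since a constant can be moved from $R$ to $Y$. For $q=\infty$, condition (S) says that the shocks are sub-Gaussian. The conditioning of $\Lambda$ is unrestricted.

Let $\cP$ be the class of such models with $\E Y=0$ and $\mu$ arbitrary. Let $\cP_0$ be the class with $\mu=0$ and $\E Y$ arbitrary. The target is $w=\Lambda^{-1}\one/(\one\T\Lambda^{-1}\one)$. Since $\Lambda w\parallel\one$, the relative regret of a portfolio $x$ with $\one\T x=1$ is
\[
\regret(x)=\frac{\|x\|_\Lambda^2}{\|w\|_\Lambda^2}-1=\frac{\|x-w\|_\Lambda^2}{\|w\|_\Lambda^2}.
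\]
In $\cP$ the covariance, when finite, is $\Sigma=\E R^2\,\Lambda$. Thus $w$ is the GMVP and $\regret$ is excess variance divided by minimum variance. In $\cP_0$, the vector $w$ is still the GMVP whenever $\E Y\parallel\one$, as in Section~\ref{sec:skew}.

For either class, and $n$ independent observations, define the minimax regret
\[
\MM(n,p)=\inf\Big\{z:\ \text{some rule }\widehat w\text{ has }\sup_P\Prob_P\big(\regret(\widehat w)>z\big)\le\tfrac14\Big\}.
\]

\bmhead{Conventions}
We write $\eps=p/n$, unless stated otherwise, and $\ell=\log(1/\eps)$. Constants $c,C,\eps_0>0$ depend only on $(\kappa,q,K,L)$, and we always assume $\eps\le\eps_0$. Terms $o(1)$ tend to zero as $\eps\to0$, uniformly in $p$ and over the class. We set $0^s=0$ and $r(s)=\E R^s$.

Two elementary consequences of the assumptions will be used often:
\begin{equation}\label{eq:basic}
\tfrac12\le r(y)\le\frac{\kappa K^y}{\kappa-y}\quad(0\le y<\kappa),\qquad
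c\|u\|_\Lambda\le\|u\T Y\|_{L^y}\le\|u\|_\Lambda\quad(1\le y\le2).
\end{equation}
The first follows by integrating (V). The second follows from (S) and H\"older's inequality, since $q>2$.

\begin{lemma}[Shape error controls regret]\label{lem:shape}
If $\Lambda\preceq\lambda\Lambda'\preceq(1+\Delta)\Lambda$ for some $\lambda>0$, then the GMVP $w'$ of $\Lambda'$ has $\regret(w')\le\Delta^2$.
\end{lemma}

\begin{proof}
Put $E=\lambda\Lambda'-\Lambda$ and $u=w'-w$. Since $u\perp\one$, both $u\T(\Lambda+E)w'$ and $u\T\Lambda w$ vanish. Using $0\preceq E\preceq\Delta\Lambda$,
\[
\|u\|_\Lambda^2\le u\T(\Lambda+E)u=-u\T Ew\le\Delta\|u\|_\Lambda\|w\|_\Lambda.\qedhere
\]
\end{proof}

\section{The minimax rate}\label{sec:main}

Define
\[
\beta=\frac{2(q-2)}{2q-\kappa}=1-\frac{4-\kappa}{2q-\kappa}\quad(q<\infty),\qquad\beta=1\quad(q=\infty).
\]

\begin{theorem}[Minimax regret under common volatility]\label{thm:main}
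There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $L\ge5$, in both $\cP$ and $\cP_0$.
\begin{enumerate}
\item[(a)] \emph{(Shocks with $q$ moments.)} If $q<\infty$, then
\[
c\,\eps^\beta\le\MM(n,p)\le\eps^\beta\exp\big(C\ell^{1-1/(2q)}\big).
\]
In particular $\MM(n,p)=(p/n)^{\beta+o(1)}$.
\item[(b)] \emph{(Sub-Gaussian shocks.)} If $q=\infty$, then
\[
\MM(n,p)=\eps\,\exp\Big(\Big(\frac{4-\kappa}{\kappa}+o(1)\Big)\frac{\ell}{\log\ell}\Big).
\]
\end{enumerate}
The upper bounds hold for all $K,L\ge1$.
\end{theorem}

The upper bounds are Theorem~\ref{thm:md} with $\delta=1/4$, and the lower bounds are proved in Section~\ref{sec:lower}. We write $\psi(\eps)$ for the upper bound in (a) or (b), as appropriate. Its constant $C$ or its $o(1)$ term may change from line to line, so $\psi$ absorbs constants and powers of $\ell$.

Lighter shocks do not remove the heavy-tail barrier for the matrix itself. This is the two-point argument of \citet{devroye2016}.

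\begin{proposition}[The covariance remains hard]\label{prop:cov}
For every estimator $\widehat\Sigma$ there is a model in $\cP\cap\cP_0$, with standard Gaussian shocks and $I\preceq\Sigma\preceq2I$, under which $\|\widehat\Sigma-\Sigma\|_2\ge(n^{2/\kappa}-1)/(8n)$ with probability at least $3/8$.
\end{proposition}

\begin{proof}
Compare $R\equiv1$ with the volatility that equals $n^{1/\kappa}$ with probability $1/(4n)$ and $1$ otherwise. Both satisfy (V). The two samples are within total variation $1/4$, and the covariances differ by $(n^{2/\kappa}-1)I/(4n)$.
\end{proof}

\begin{remark}
For fixed $p$, the squared matrix error therefore has exponent at most $1-(4-\kappa)/\kappa$, which is the value of $\beta$ at $q=\kappa$. Any further integrability of the shocks separates the two rates. At $\kappa=3$ the matrix exponent is at most $2/3$, whereas $\beta=4/5$, $12/13$ and $1$ for $q=4$, $8$ and $\infty$. At $\kappa=2$ the portfolio is learned at a polynomial rate, although no covariance estimator is uniformly consistent.
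\end{remark}

\section{Continuation to the second moment}\label{sec:cont}

The data reveal moments of the shocks only after multiplication by $r(s)$. We first limit how small this factor can be. We use Blaschke factorisation, Harnack's inequality and the Poisson inequality for $\log|G|$; see \citet{garnett2007}.

\begin{lemma}[Decay of the Mellin transform]\label{lem:decay}
Assume (V). Let $0<b<\kappa/2$ and $b\le\sigma\le\kappa/2$, and put $D(t)=\log_+(1/|r(\sigma+it)|)$. Then
\[
\int_{-T}^TD(t)\,dt\le C_b\,e^{\pi T/(2b)}\qquad(T>0),
\]
where $C_b$ depends only on $b$, $\kappa$ and $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $|r|\le B$ on the strip $|\Re s-\sigma|<b$, for some $B=B(b,\kappa,K)\ge1$. Map the unit disc conformally onto this strip, sending $0$ to $\sigma$ and the real diameter to the line $\Re s=\sigma$. Then $r/B$ becomes an analytic function $f$ with $|f|\le1$ and $|f(0)|\ge1/(2B)$. Let $\rho$ be the distance for the hyperbolic metric $2|dz|/(1-|z|^2)$. The point $\sigma+it$ corresponds to the point $z_\tau$ of the diameter with signed arclength $\tau=\pi t/(2b)$. It suffices to show that
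\begin{equation}\label{eq:disc}
\int_{-U}^U\log\frac1{|f(z_\tau)|}\,d\tau\le Ce^U\log\frac1{|f(0)|}
\end{equation}
with an absolute constant $C$.

Factor $f$ into a Blaschke product and a zero-free function bounded by one. Both sides of \eqref{eq:disc} are sums of nonnegative contributions from the factors, so we treat each factor separately. For the zero-free factor, \eqref{eq:disc} follows from Harnack's inequality.

A zero $z'$ contributes $h(\rho(z,z'))$ to $\log(1/|f(z)|)$, where $h(x)=\log\coth(x/2)$. We have $2e^{-x}\le h(x)\le Ce^{-x}(1+\log_+(1/x))$. Let $z_{\tau'}$ be the point of the diameter nearest to $z'$. The triangle inequality gives $\rho(z_\tau,z')\ge\rho(0,z')-|\tau|$ and $\rho(z_\tau,z')\ge|\tau-\tau'|/2$. Hence
\[
h(\rho(z_\tau,z'))\le Ce^{|\tau|}\Big(1+\log_+\frac2{|\tau-\tau'|}\Big)h(\rho(0,z')).
\]
Integrating over $|\tau|\le U$ proves \eqref{eq:disc}.
\end{proof}

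In this section and the next, let $k=q$ if $q<\infty$ and $k=\ell$ if $q=\infty$.

\begin{proposition}[Continuation through an unknown volatility]\label{prop:cont}
Assume (V), fix $A\ge1$, and let $\max(1,\kappa/2-1/\ell)\le\sigma\le\kappa/2$. Let $G$ be bounded and continuous on $\sigma\le\Re s\le k$ and analytic inside. Suppose that, for all real $t$,
\[
|G(\sigma+it)|\le A,\qquad|G(k+it)|\le(Ak)^k,\qquad|(rG)(\sigma+it)|\le A\ell^A\sqrt\eps\,(1+|t|).
\]
Then $|G(2)|^2\le\psi(\eps)$, with constants that also depend on $A$. If moreover
\begin{equation}\label{eq:regular}
|r(y+it)|\ge A^{-1}e^{-A|t|}\qquad(1\le y\le\kappa/2,\ t\in\R),
\end{equation}
then $\psi(\eps)$ may be replaced by $\eps^\beta\ell^C$.
\end{proposition}

\begin{proof}
Put $a=2-\sigma$ and $W=k-\sigma$. Seen from the point $2$, the harmonic measure of the strip has density
\[
\omega(t)=\frac{\sin(\pi a/W)}{2W\big(\cosh(\pi t/W)-\cos(\pi a/W)\big)}\le\frac{a}{\pi(a^2+t^2)}
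\]
on the left boundary line. The inequality is comparison with the half-plane. The left line has mass $1-a/W=\beta+O(1/\ell)$, and the right line has mass $a/W\le2/k$.

The first and third hypotheses give
\[
2\log|G(\sigma+it)|\le2\log\big(A\ell^A(1+|t|)\big)-\ell+\min(2D(t),\ell).
\]
In the Poisson inequality for $2\log|G(2)|$, the right line contributes at most $4\log(Ak)\le C\log\ell$. Therefore
\[
2\log|G(2)|\le-\beta\ell+C\log\ell+\mathcal I,\qquad\mathcal I=\int\min(2D(t),\ell)\,\omega(t)\,dt.
\]
For fixed $b<\kappa/2$ and large $\ell$, Lemma~\ref{lem:decay} gives, for every $T>0$,
\[
\mathcal I\le C_b\,e^{\pi T/(2b)}+\ell\int_{|t|>T}\omega(t)\,dt.
\]

If $q<\infty$, the last integral is at most $Ce^{-\pi T/q}$. Taking $b=1/2$ and $T=(\log\ell)/(2\pi)$ gives $\mathcal I\le C\ell^{1-1/(2q)}$.

If $q=\infty$, the last integral is at most $2a/(\pi T)$. Taking $T=(2b/\pi)\log(\ell/\log^2\ell)$ gives
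\[
\mathcal I\le\Big(\frac{2-\kappa/2}{b}+o(1)\Big)\frac{\ell}{\log\ell}.
\]
This holds for each $b<\kappa/2$, and the coefficient tends to $(4-\kappa)/\kappa$ as $b\uparrow\kappa/2$.

Finally, under \eqref{eq:regular} we have $D(t)\le C(1+|t|)$, so $\mathcal I\le C\log\ell$.
\end{proof}

\section{Two rules that attain the rate}\label{sec:upper}

\subsection{A minimum-distance rule}

For laws $P,P'$ on $\R^p$, let
\[
d(P,P')=\sup_H\big|\sqrt{P(H)}-\sqrt{P'(H)}\big|,
\]
where $H$ ranges over open half-spaces. The square roots make this distance sensitive to the tails. Let $P_n$ be the empirical law. In the manner of \citet{yatracos1985}, choose a model $\widehat P$ in the class ($\cP$ or $\cP_0$) that minimises $d(P_n,\cdot)$ to within $1/n$. Let $\widehat\Lambda$ be its shock matrix and $\widehat w$ its portfolio. Rational half-spaces suffice in the supremum, so a universally measurable choice exists by the Jankov--von Neumann theorem.

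\begin{theorem}[High-confidence upper bound]\label{thm:md}
Let $X_j=\mu+R_jY_j$ for $j\le n$, where all $R_j$ and $Y_j$ are independent and each $Y_j$ is distributed as $Y$. Let $R$ have the average of the laws of the $R_j$, and suppose that $(\mu,R,Y)$ belongs to the class. Put $\eps=(p+\log(1/\delta))/n\le\eps_0$. With probability at least $1-\delta$ there is $\lambda>0$ such that
\[
\Lambda\preceq\lambda\widehat\Lambda\preceq\big(1+\sqrt{\psi(\eps)}\big)\Lambda,\qquad\text{and hence}\qquad\regret(\widehat w)\le\psi(\eps).
\]
If the true volatility satisfies \eqref{eq:regular}, the same rule achieves $\psi(\eps)=\eps^\beta\ell^C$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the fitted law is close to the truth.} This is the classical relative-deviation argument \citep{vapnik1998}, written out because the observations need not be identically distributed. Let $P$ be their average law, which is the law of $\mu+RY$. Let $P_n'$ be the empirical law of an independent copy of the sample. For each $H$ with $P(H)>0$,
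\[
\E\big(\sqrt{P_n'(H)}-\sqrt{P(H)}\big)^2\le\operatorname{Var}P_n'(H)/P(H)\le1/n.
\]
By Markov's inequality, $\Prob(d(P_n,P)>x+2/\sqrt n)\le\frac43\Prob(d(P_n,P_n')>x)$.

Now swap the observations in each pair independently at random. Use $|\sqrt y-\sqrt z|\le|y-z|/\sqrt{y+z}$, Hoeffding's inequality, and Sauer's bound on the number of subsets of $2n$ points cut out by half-spaces. This gives
\[
\Prob(d(P_n,P_n')>x)\le2\Big(\frac{2en}{p+1}\Big)^{p+1}e^{-nx^2/2}.
\]
So with probability at least $1-\delta$,
\[
d:=d(P,\widehat P)\le2d(P_n,P)+1/n\le C\sqrt{\eps\ell}.
\]
The rest of the proof is deterministic. Primes now denote the components of $\widehat P$, and $\sigma=\kappa/2\ge1$.

\smallskip
\textbf{Step 2: moments of order $\sigma+it$ nearly agree.} Take $u$ with $\max(\|u\|_\Lambda,\|u\|_{\Lambda'})=1$. Conditioning on the shock shows that $|R\,u\T Y|$ and $|R'u\T Y'|$ exceed $x$ with probability at most $Cx^{-\kappa}$. It follows that $|u\T(\mu-\mu')|\le C$. Otherwise some half-space would have probability at most $0.1$ under one law and at least $0.9$ under the other, forcing $d>1/2$.

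Hence $\xi=u\T(X-\mu)$ has tails at most $C(1+x)^{-2\sigma}$ under both laws. By the definition of $d$, the probabilities of $\{\pm\xi>x\}$ under the two laws differ by at most
\[
C\min\big(d(1+x)^{-\sigma},(1+x)^{-2\sigma}\big).
\]
Let $F$ be locally Lipschitz with $|F'(x)|\le(1+|x|)^{\sigma-1}$. Integration by parts gives
\begin{equation}\label{eq:test}
|\E_PF(\xi)-\E_{\widehat P}F(\xi)|\le Cd\log(1/d)\le C\ell^2\sqrt\eps.
\end{equation}
In $\cP$, the choice $F(x)=x$ shows that $|u\T(\mu-\mu')|\le C\ell^2\sqrt\eps$. In $\cP_0$ this difference is zero.

Next apply \eqref{eq:test} to $F(x)=|x|^s/s$ with $\Re s=\sigma$. Under $\widehat P$, replacing $\mu$ by $\mu'$ changes the expectation of $F(\xi)$ by at most $|u\T(\mu-\mu')|\,\E_{\widehat P}(|\xi|+C)^{\sigma-1}\le C\ell^2\sqrt\eps$. With $m_u(s)=\E|u\T Y|^s$ and $m_u'(s)=\E|u\T Y'|^s$, we conclude that
\begin{equation}\label{eq:moments}
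|r(s)m_u(s)-r'(s)m_u'(s)|\le C|s|\,\ell^2\sqrt\eps\qquad(\Re s=\sigma).
\end{equation}
At $s=\sigma$, this and \eqref{eq:basic} show that both $\|u\|_\Lambda$ and $\|u\|_{\Lambda'}$ lie in $[c,1]$.

\smallskip
\textbf{Step 3: cancel and continue.} For $u,v$ normalised as in Step~2, put $G=m_um_v'-m_vm_u'$. Then
\[
rG=(rm_u-r'm_u')\,m_v'-(rm_v-r'm_v')\,m_u'.
\]
By (S), $|G|\le2$ on $\Re s=\sigma$ and $|G|\le2(L^2k)^k$ on $\Re s=k$. Together with \eqref{eq:moments}, this verifies the hypotheses of Proposition~\ref{prop:cont}. Therefore
\[
\big|\,\|u\|_\Lambda^2\|v\|_{\Lambda'}^2-\|v\|_\Lambda^2\|u\|_{\Lambda'}^2\big|=|G(2)|\le\sqrt{\psi(\eps)}.
\]
The ratio $\|u\|_{\Lambda'}^2/\|u\|_\Lambda^2$ is thus at least $c$ and varies by at most $C\sqrt{\psi(\eps)}$ over all $u\ne0$. This proves the matrix inequality, and Lemma~\ref{lem:shape} gives the regret bound.
\end{proof}

\begin{remark}[Volatility clustering]
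The $R_j$ may be deterministic. By conditioning, the theorem therefore covers any volatility process that is independent of the shocks, with no stationarity or mixing assumption. It applies on the event that $(n^{-1}\sum_jR_j^\kappa)^{1/\kappa}$ is at most $K$ times the median of $R_1,\dots,R_n$. On that event the empirical law of the volatilities, divided by their median, satisfies (V).
\end{remark}

\subsection{A linear-programming rule}

The preceding rule searches over distributions. The decision geometry suggests a cheaper one, because improving a portfolio $x$ requires only the vector $\Lambda x$ up to scale. We estimate this vector and take descent steps on fresh batches, as in robust gradient estimation \citep{prasad2020}.

Assume $\kappa>2$ and independent observations from a model in $\cP_0$. Put
\[
\sigma=\kappa/2-1/\ell,\qquad J=\lceil\ell^2/\eps\rceil,\qquad\mathcal T=\eps\mathbb Z\cap[-4/\eps,4/\eps].
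\]
Split the sample into $\lceil\ell^2\rceil+1$ batches of equal size $m\ge n/(2\ell^2)$. The first batch defines $\|u\|_\circ=m^{-1}\sum_{j\le m}|u\T X_j|$. Its dual norm is
\[
\|z\|_*=\min\Big\{\|\alpha\|_\infty:\ z=m^{-1}\textstyle\sum_{j\le m}\alpha_jX_j\Big\},
\]
extended to complex vectors as $\max(\|\Re z\|_*,\|\Im z\|_*)$. Start from a minimiser $x$ of $\|x\|_\circ$ subject to $\one\T x=1$. For each remaining batch, do the following.
\begin{enumerate}
\item Put $\bar x=x/\|x\|_\circ$. Let $\widehat M(s)$ be the batch average of $\sgn(\bar x\T X)|\bar x\T X|^{s-1}X$. For vectors $y,z$ write $[y,z]=(\bar x\T y)z-(\bar x\T z)y$.
\item Find $h_j\in\R^p$, $|j|\le J$, such that $H(s)=\sum_je^{j\eps(s-1)}h_j$ satisfies $\bar x\T H(2)=1$ and, for all $t\in\mathcal T$,
\begin{equation}\label{eq:lp}
\begin{gathered}
\|H(\sigma+it)\|_*\le A_0,\qquad\|H(k+it)\|_*\le(A_0k)^{k/2},\\
\|[H,\widehat M](\sigma+it)\|_*\le\ell^5\sqrt\eps\,(1+|t|).
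\end{gathered}
\end{equation}
\item Let $u$ maximise $u\T H(2)$ subject to $\one\T u=0$ and $\|u\|_\circ\le1$, and let $\gamma$ be the maximum. Replace $x$ by $x^+=x-\tau\gamma\|x\|_\circ u$.
\end{enumerate}
Here $A_0$ is a large constant and $\tau$ a small one. If a step is infeasible or undefined, return the current portfolio. Each optimisation is a linear programme whose numbers of variables and constraints are polynomial in $n$.

\begin{theorem}[The rate by linear programming]\label{thm:lp}
For suitable $A_0$ and $\tau$ depending only on $(\kappa,q,K,L)$, the final portfolio has $\regret(x)\le\psi(\eps)$ with probability at least $1-C\ell^{-2}$. Under \eqref{eq:regular} one may take $\psi(\eps)=\eps^\beta\ell^C$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the norm.} Symmetrisation and contraction give
\[
\E\sup_{\|u\|_\Lambda\le1}\big|\,\|u\|_\circ-\E|u\T X|\,\big|\le C\sqrt{p/m}\le C\ell\sqrt\eps.
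\]
By \eqref{eq:basic}, $\|\cdot\|_\circ$ is then within constant factors of $\|\cdot\|_\Lambda$, except with probability $C\ell\sqrt\eps$. We work on this event. The norm $\|\cdot\|_*$ is within constant factors of the Hilbert norm $\|\cdot\|:=\|\cdot\|_{\Lambda^{-1}}$, and the initial regret is at most $C$.

Fix an iteration and condition on the earlier batches. Put $\zeta=\bar x\T Y$ and
\[
N(s)=\E\big[\sgn(\zeta)|\zeta|^{s-1}Y\big],\qquad M=\E\widehat M=rN.
\]
Then $N(2)=\Lambda\bar x$ and $[N,M]=0$. H\"older's inequality gives $\|N(y+it)\|\le(Cy)^{y/2}$ for $1\le y\le k$.

\smallskip
\textbf{Step 2: sampling error.} Let $|y-\sigma|\le1/(2\ell)$, so that $2\le2y\le\kappa-1/\ell$. Applying H\"older's inequality to each coordinate of $\Lambda^{-1/2}Y$,
\[
\E\|(\widehat M-M)(y+it)\|^2\le m^{-1}r(2y)\,\E\big[|\zeta|^{2y-2}\|Y\|^2\big]\le C\ell p/m\le C\ell^3\eps.
\]
The function $\|\widehat M-M\|^2$ is subharmonic, so it is bounded by its averages over discs of radius $1/(2\ell)$. Hence
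\[
\E\sup_t\frac{\|(\widehat M-M)(\sigma+it)\|^2}{1+t^2}
\le C\ell^2\int_{|y-\sigma|\le\frac1{2\ell}}\int_\R\frac{\ell^3\eps}{1+t^2}\,dt\,dy\le C\ell^4\eps.
\]
Except with probability $C\ell^{-4}$, therefore,
\begin{equation}\label{eq:sampling}
\|(\widehat M-M)(\sigma+it)\|\le\ell^4\sqrt\eps\,(1+|t|)\qquad(t\in\R).
\end{equation}
By a union bound, this holds in every iteration except with probability $C\ell^{-2}$.

\smallskip
\textbf{Step 3: the programme is feasible.} Let $\tilde\zeta$ be the largest element of $\{0\}\cup\{e^{j\eps}:|j|\le J\}$ not exceeding $|\zeta|$. The function $\widetilde N(s)=\E[\sgn(\zeta)\tilde\zeta^{s-1}Y]$ has the form required of $H$ and obeys the same H\"older bounds as $N$. For $\sigma\le\Re s\le2$,
\[
\big|\tilde\zeta^{s-1}-|\zeta|^{s-1}\big|\le|s|\eps|\zeta|^{\Re s-1}+e^{-\ell^2(\sigma-1)}+2|\zeta|\,1_{\{|\zeta|>e^{\ell^2}\}}.
\]
Since $\sigma-1\ge c$ and $\E\zeta^21_{\{|\zeta|>e^{\ell^2}\}}\le Ce^{-(\kappa-2)\ell^2}$, we get $\|\widetilde N(s)-N(s)\|\le C\eps|s|$. In particular $\bar x\T\widetilde N(2)\ge c$. Now
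\[
[\widetilde N,\widehat M]=[\widetilde N,\widehat M-M]+[\widetilde N-N,M].
\]
By \eqref{eq:sampling}, $H=\widetilde N/(\bar x\T\widetilde N(2))$ satisfies \eqref{eq:lp} when $A_0$ is large and $\eps_0$ is small.

\smallskip
\textbf{Step 4: every feasible point is accurate.} On a vertical line, $H$ has period $2\pi/\eps$ and frequencies at most $2\ell^2$. Bernstein's inequality bounds its derivative by $2\ell^2$ times its supremum. Since the grid has spacing $\eps$, the first two bounds in \eqref{eq:lp} extend to all real $t$ at the cost of a factor two.

Fix a real vector $v$ with $\|v\|_\Lambda=1$ and put $G=v\T[H,N]$. Then $|G|\le C$ on $\Re s=\sigma$ and $|G|\le(Ck)^k$ on $\Re s=k$. Also $rG=v\T[H,M]$, so \eqref{eq:lp} and \eqref{eq:sampling} give
\[
|(rG)(\sigma+it)|\le C\ell^5\sqrt\eps\,(1+|t|)\qquad(t\in\mathcal T).
\]
The function $M$ is bounded on $1<\Re s<2$, so its derivative is bounded on $\Re s=\sigma$. Thus $rG$ is $C\ell^2$-Lipschitz on that line, and the last bound extends to all $|t|\le\pi/\eps$. For larger $|t|$ it follows from $|rG|\le C$. Proposition~\ref{prop:cont} now bounds
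\[
G(2)=v\T\big(\Lambda\bar x-\|\bar x\|_\Lambda^2H(2)\big).
\]
Put $g=\Lambda\bar x/\|\bar x\|_\Lambda^2$ and $\nu=\|H(2)-g\|_*$. Taking the supremum over $v$ gives $\nu^2\le\psi(\eps)$.

\smallskip
\textbf{Step 5: descent.} We have $\gamma\ge0$ and $g\T u\ge\gamma-\nu$. For small $\tau$,
\[
\frac{\|x^+\|_\Lambda^2}{\|x\|_\Lambda^2}\le1-2\tau\gamma(\gamma-\nu)+C\tau^2\gamma^2\le1-\frac{\tau\gamma^2}2+\tau\nu^2.
\]
Testing the direction $x-w$ in the definition of $\gamma$ gives
\[
\gamma+\nu\ge c\,\frac{\|x-w\|_\Lambda}{\|x\|_\Lambda}=c\sqrt{\frac{\regret(x)}{1+\regret(x)}}.
\]
Combining the two displays and multiplying by $1+\regret(x)$, we obtain
\[
\regret(x^+)\le(1-c+C\psi(\eps))\regret(x)+C\psi(\eps).
\]
Since $\psi(\eps)\to0$, after $\lceil\ell^2\rceil$ iterations the regret is at most $Ce^{-c\ell^2}+C\psi(\eps)$.
\end{proof}

\section{The lower bounds}\label{sec:lower}

\subsection{Reduction to a scalar problem}

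In the hard instances, the direction of the shock depends on its size $Z$ through a function $f(Z)$. The portfolio weights this dependence by $Z^2$, but the statistician sees the size only through $RZ$.

\begin{lemma}[From one size variable to $p$ assets]\label{lem:lift}
Let $L\ge5$ and let $R$ satisfy (V). Let $Z>0$ be independent of $R$, with $\|Z\|_{L^q}\le\sqrt6\,\|Z\|_{L^2}<\infty$. Let $|f|\le\frac12$, and put
\[
\bar f=\E[f(Z)\mid RZ],\qquad\chi=\E[Z^2f(Z)]/\E Z^2.
\]
If $\E\bar f^2\le\eps/128$, then $\MM(n,p)\ge\chi^2/50$ in both classes.
\end{lemma}

\begin{proof}
Assume $\chi>0$, replacing $f$ by $-f$ if necessary. Let $m=p-1$ and $\theta\in\{\pm1\}^m$. Given $Z$, draw $S\in\{\pm1\}^m$ with density $1+f(Z)\sin(\theta\T S/\sqrt m)$ relative to the uniform law. Let $S_0$ be an independent fair sign, and set
\[
Y=S_0Z\,(1+S_1,\dots,1+S_m,1)\T,\qquad\mu=0.
\]
Then $\E Y=0$. Write $u_0=\one\T u$ and $\tilde u=(u_1,\dots,u_m)$, so that $u\T Y=S_0Z(u_0+\tilde u\T S)$. Since the sine is odd, $\E[SS\T\mid Z]=I$. Also $\E[S\mid Z]=f(Z)\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\,\theta$. Hence
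\[
\|u\|_\Lambda^2=\E Z^2\Big(u_0^2+|\tilde u|^2+2\alpha u_0\frac{\theta\T\tilde u}{\sqrt m}\Big),\qquad
\alpha=\chi\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2}).
\]
We have $0.4\chi\le\alpha\le\frac12$, so $\|u\|_\Lambda^2\ge\frac12\E Z^2(u_0^2+|\tilde u|^2)$. The density of $S$ is at most $\frac32$. Khintchine's inequality therefore gives (S) with $L=\sqrt{18}<5$. The optimal portfolio has $\tilde w=-\alpha\theta/\sqrt m$, and
\begin{equation}\label{eq:sep}
\regret(x)\ge|\tilde x+\alpha\theta/\sqrt m|^2.
\end{equation}

An observation is a function of $(RZ,S_0,S)$. Given $RZ$, the density of $S$ is $1+\bar f\sin(\theta\T S/\sqrt m)\ge\frac12$. Changing one coordinate of $\theta$ changes the sine by at most $2/\sqrt m$. So the chi-squared divergence between the two laws is at most $8\E\bar f^2/m\le1/(8n)$. By Pinsker's inequality, the two samples are within total variation $1/4$.

Estimate $\theta$ by the signs of the first $m$ coordinates of $-\widehat w$. By Assouad's lemma \citep{tsybakov2009}, for some $\theta$ the expected number of wrong signs is at least $\frac m2(1-\frac14)$. That number then exceeds $m/8$ with probability at least $2/7>1/4$. On this event \eqref{eq:sep} gives $\regret(\widehat w)>\alpha^2/8\ge\chi^2/50$.
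\end{proof}

\begin{remark}[Normalising the returns fails]\label{rem:tyler}
In this construction, take $Z$ uniform on $\{1,2\}$ and $f(2)=-f(1)=\frac12$. The law of $X/|X|$ then does not depend on $\theta$, while $w$ does. So no rule based only on directions, including Tyler's estimator, is consistent over the class.
\end{remark}

\subsection{Shocks with finitely many moments}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $\Prob(R>x)=x^{-\kappa}$ for $x\ge1$. Define $B>1$ by $B^{\kappa-2q}=\eps/32$. Let $Z=B$ with probability $B^{-q}$ and $Z=1$ otherwise, and put $f(Z)=\frac12 1_{\{Z=B\}}$. Then $1\le\E Z^2\le\E Z^q\le2$.

By Bayes' formula, $0\le\bar f\le\frac12B^{\kappa-q}$. Since $\E\bar f=\frac12B^{-q}$, we get $\E\bar f^2\le\frac14B^{\kappa-2q}=\eps/128$. Finally $\chi^2\ge B^{4-2q}/16\ge c\eps^\beta$, and Lemma~\ref{lem:lift} applies.
\end{proof}

\subsection{Sub-Gaussian shocks}

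We now need a volatility that is nearly extremal for Lemma~\ref{lem:decay}, and a perturbation that is nearly extremal for Proposition~\ref{prop:cont}.

\begin{lemma}[Two auxiliary functions]\label{lem:aux}\leavevmode
\begin{enumerate}
\item[(i)] There is an even continuous function $g\ge0$, not identically zero, such that $\widehat g(z)=\int g(x)e^{zx}dx$ converges absolutely for $|\Re z|\le1$ and
\[
|\widehat g(y+it)|\le C\exp\big(-\cos(\pi y/2)\,e^{\pi|t|/2}\big)\qquad(|y|\le1).
\]
\item[(ii)] For each $\eta\in(0,1)$ there are $x_0>0$ and an analytic function $\Psi$ on $\Re z>-x_0$, real on the real axis, such that
\[
\Re\Psi\ge0,\qquad\Psi(0)=1,\qquad\Psi'(0)\le-\tfrac2\pi(1-\eta),
\]
and $\Re\Psi\ge1$ on the rectangle $Q=\{-x_0<\Re z\le0,\ |\Im z|\le1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F(z)=\exp(z^2-\cos\pi z)$, so that $|F(y+it)|=\exp(y^2-t^2-\cos(\pi y)\cosh\pi t)$. The function $g_0(x)=\frac1{2\pi}\int F(it)e^{-itx}dt$ is real and even. Shifting the contour shows that, for $|y|\le\frac12$, the function $g_0(x)e^{yx}$ lies in $L^2$ and has Fourier transform $F(y+it)$. Put $g=g_0^2$. For $|y|\le1$,
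\[
\widehat g(y+it)=\frac1{2\pi}\int F\big(\tfrac y2+i\tau\big)F\big(\tfrac y2+i(t-\tau)\big)\,d\tau.
\]
The bound follows from $\cosh\pi\tau+\cosh\pi(t-\tau)\ge e^{\pi|t|/2}$.

(ii) Let $\lambda=1+\eta/2$ and $\Psi_0(z)=1-\frac2\pi\arctan(z/\lambda)$. This function has positive real part on $\Re z>0$ and is analytic near the segment $[-i,i]$. On that segment $\Re\Psi_0=1$, and $\Psi_0'(iy)=-\frac2\pi\lambda/(\lambda^2-y^2)<-\frac2\pi(1-\eta)$. For small $\delta>0$ put
\[
\Psi(z)=\frac{\Psi_0(z+\delta)}{\Psi_0(\delta)}+\sqrt\delta\,\frac z{1+z}.
\]
At $z=iy$ with $|y|\le1$, the real part of the first term is even in $y$, equals $1$ at $y=0$, and has second derivative $O_\eta(\delta)$. The real part of the second term is at least $\sqrt\delta\,y^2/2$. So for small $\delta$ we have $\Re\Psi\ge1$ on the segment, and also $\Re\Psi'<-\frac2\pi(1-\eta)$ near it. Hence $\Re\Psi\ge1$ on $Q$ for some $x_0<\delta$.

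At every other point of $\Re z>-x_0$, either $\Re z>0$ or $|z|>1$. There $\Re\frac z{1+z}=(\Re z+|z|^2)/|1+z|^2\ge0$, and the first term also has positive real part.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Fix $\eta\in(0,\frac14)$ and put $\sigma=\kappa/2$ and $b=\sigma+2\eta$. In this proof the constants, except $K_0$, may depend on $\eta$.

\smallskip
\textbf{Step 1: the volatility.} Let $V_0$ have density proportional to $g(bx)e^{-\sigma x}$. Then
\[
\E e^{sV_0}=\frac{\widehat g((s-\sigma)/b)}{\widehat g(\sigma/b)},\qquad\text{so that}\qquad\E e^{\kappa V_0}=1.
\]
Let $V$ be $V_0$ plus an independent exponential variable of rate $\kappa$. Conditioning on $V_0$ gives $\Prob(e^V>x)\le x^{-\kappa}$. Since $b\ge1$, for $x>0$ we also have
\[
\Prob(V<-x)\le\widehat g(0)^{-1}\int_x^\infty g(v)e^v\,dv.
\]
Thus $R=K_0e^V$ satisfies (V) for an absolute constant $K_0$ and every $K\ge K_0$. Put $c_1=\cos(\pi(\sigma+\eta)/(2b))>0$. Lemma~\ref{lem:aux}(i) gives
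\begin{equation}\label{eq:vdecay}
|\E e^{(y+it)V}|\le C\exp\big(-c_1e^{\pi|t|/(2b)}\big)\qquad(y\in\{-\eta,\sigma\}).
\end{equation}

\smallskip
\textbf{Step 2: the shock.} Let $\log Z$ have density $\nu(x)=\frac12e^x+\eta e^{2\eta x}$ on $x\le0$. Then $Z\le1$ and $\E Z^2\ge\frac16$. Put
\[
N=\frac\ell2+\log\ell,\qquad T=\frac{2b}\pi\log\frac N{c_1},\qquad
\Phi(s)=\frac{\eta}{2(s+1)^2}\exp\Big(-N\Psi\Big(\frac{s-\sigma}T\Big)\Big).
\]
For large $\ell$ we have $b/T<x_0$. Then $\Phi$ is analytic on $\Re s\ge-2\eta$ and bounded there by $\frac\eta2|s+1|^{-2}$. The real function
\[
\phi(x)=\frac1{2\pi}\int\Phi(y+it)e^{-(y+it)x}\,dt
\]
does not depend on $y\ge-2\eta$, and $|\phi(x)|\le\eta e^{-yx}/(4(y+1))$. Letting $y\to\infty$ shows that $\phi=0$ on $x>0$. Taking $y=-2\eta$ shows that $|\phi|\le\nu/2$. Define $f(e^x)=\phi(x)/\nu(x)$ for $x\le0$. By Fourier inversion, $\E[Z^sf(Z)]=\Phi(s)$ for $\Re s>-2\eta$.

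\smallskip
\textbf{Step 3: the data reveal little.} Let $h$ be the density of $V$. The density $h*\nu$ of $V+\log Z$ has two lower bounds. For $x\ge0$, the exponential summand gives
\[
(h*\nu)(x)\ge\kappa e^{-\kappa x}\,\E\big[e^{\kappa(V_0+\log Z)}1_{\{V_0+\log Z\le0\}}\big]=ce^{-2\sigma x}.
\]
For $x\le0$, the left tail of $\nu$ gives
\[
(h*\nu)(x)\ge\eta e^{2\eta x}\,\E\big[e^{-2\eta V}1_{\{V\ge0\}}\big]=ce^{2\eta x}.
\]
Plancherel's theorem therefore yields
\[
\E\bar f^2=\int\frac{(h*\phi)^2}{h*\nu}\le C\sum_{y\in\{-\eta,\sigma\}}\int|\E e^{(y+it)V}|^2\,|\Phi(y+it)|^2\,dt.
\]
For $|t|\le T$ the argument of $\Psi$ lies in $Q$, so $|\Phi(y+it)|\le Ce^{-N}/(1+t^2)$. For $|t|>T$, the right side of \eqref{eq:vdecay} is at most $Ce^{-N}$. Hence $\E\bar f^2\le Ce^{-2N}=C\eps/\ell^2$, which is at most $\eps/128$ for large $\ell$.

\smallskip
\textbf{Step 4: the portfolio moves.} Since $Z\le1$, we have $\chi\ge\Phi(2)=\frac\eta{18}\exp(-N\Psi((2-\sigma)/T))$. Expanding $\Psi$ at zero,
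\[
\log\chi^2\ge-2N+\frac{4(1-\eta)(2-\sigma)N}{\pi T}-O\Big(1+\frac N{T^2}\Big)
=-\ell+\Big(\frac{(1-\eta)(2-\sigma)}{\sigma+2\eta}+o(1)\Big)\frac\ell{\log\ell}.
\]
Apply Lemma~\ref{lem:lift} and let $\eta\downarrow0$. The coefficient tends to $(2-\sigma)/\sigma=(4-\kappa)/\kappa$.
\end{proof}

\section{Application: skew-$t$ returns}\label{sec:skew}

The model of \citet{fonseca2026} can be written as $X=RY$ with
\[
R=(\chi^2_\kappa/\kappa)^{-1/2},\qquad Y_i=\gamma|Z_i|+\sqrt{1-\gamma^2}\,Z_i,\qquad Z\sim N(0,\Omega).
\]
Here $\kappa\in(2,4)$, $\gamma\in[0,1)$ controls the skewness, $\Omega\succ0$ is a correlation matrix, and $R$ is independent of $Z$. The covariance is
\[
\Sigma=\frac\kappa{\kappa-2}\Lambda-\frac{2\gamma^2}\pi(\E R)^2\,\one\one\T.
\]
The second term shifts the variance of every fully invested portfolio by the same amount. So $w$ is the GMVP of $\Sigma$. Since $\|w\|_\Lambda^2\le\Lambda_{11}=1$, the excess variance satisfies
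\begin{equation}\label{eq:excess}
x\T\Sigma x-w\T\Sigma w=\frac\kappa{\kappa-2}\|x-w\|_\Lambda^2\le\frac\kappa{\kappa-2}\regret(x).
\end{equation}

\begin{proposition}[Decoupling for skew-$t$ returns]\label{prop:skew}\leavevmode
\begin{enumerate}
\item[(i)] The model belongs to $\cP_0$ with $q=\infty$, for $K$ and $L$ depending only on $\kappa$, $\gamma$ and the condition number of $\Omega$. Both rules of Section~\ref{sec:upper} have excess variance at most $(p/n)\log^C(n/p)$, with probability tending to one as $p/n\to0$.
\item[(ii)] Fix the model. For the plug-in portfolio of the centred sample covariance, $n^{2(\kappa-2)/\kappa}$ times the excess variance is bounded away from zero in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The median of $\chi^2_\kappa$ is below $\kappa$, and its distribution function is at most $Cx^{\kappa/2}$. This gives (V). As a function of $\Omega^{-1/2}Z$, the variable $u\T Y$ has Lipschitz constant at most $\sqrt{2\|\Omega\|_2}\,|u|$. Its odd and even parts are orthogonal, so $\|u\|_\Lambda^2\ge(1-\gamma^2)u\T\Omega u$. Gaussian concentration now gives (S). Finally,
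\[
r(s)=(\kappa/2)^{s/2}\,\frac{\Gamma((\kappa-s)/2)}{\Gamma(\kappa/2)}
\]
satisfies \eqref{eq:regular} by Stirling's formula. Apply \eqref{eq:excess} with Theorem~\ref{thm:md}, taking $\delta=p/n$, and with Theorem~\ref{thm:lp}.

(ii) Fix a nonzero $v\perp\one$, so that $\E v\T X=0$. The centred sample covariance satisfies
\[
v\T\widehat\Sigma w=\frac1n\sum_{j=1}^nR_j^2(v\T Y_j)(w\T Y_j)+O_P(n^{-1/2}).
\]
The variable $(v\T Y)(w\T Y)$ has mean zero and all moments, and it is not almost surely zero. Also $\Prob(R^2>x)\sim cx^{-\kappa/2}$. By the lemma of \citet{breiman1965}, both tails of the summands are asymptotic to multiples of $x^{-\kappa/2}$. The stable limit theorem shows that $n^{1-2/\kappa}v\T\widehat\Sigma w$ converges to a nondegenerate stable law, which has no atom at zero. The plug-in portfolio satisfies $v\T\widehat\Sigma(w-\widehat w)=v\T\widehat\Sigma w$, and $\widehat\Sigma\to\Sigma$. So $|\widehat w-w|\ge c|v\T\widehat\Sigma w|$ with probability tending to one, for a constant $c$ depending on the model. The equality in \eqref{eq:excess} completes the proof.
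\end{proof}

The rules in (i) use neither the parametric form of the shocks nor that of the volatility.

\section{Discussion and relation to prior work}\label{sec:discussion}

\bmhead{Decision geometry}
Proposition~\ref{prop:skew} confirms that the rate of \citet{fonseca2026} is sharp for the sample covariance. It also shows that this rate is not a limit on the decision. Two parts of his geometry play different roles here. Invariance to scale produces the faster rate, and Theorem~\ref{thm:md} recovers the whole shape of $\Lambda$ at that rate. Dependence on a single matrix--vector product is what allows the linear-programming rule to work with vectors.

\bmhead{Elliptical methods}
Under elliptical symmetry, an arbitrary radial law costs at most logarithmic factors. Theorem~\ref{thm:main}(b) gives the cost of dropping that symmetry. It is smaller than every power of $n/p$ and larger than every power of $\log(n/p)$. The worst case needs a very smooth volatility law. Under \eqref{eq:regular}, which holds for Student mixing, the cost is again logarithmic, and the rules need not know that this condition holds.

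\bmhead{Practical implications}
The tail index of returns does not by itself determine how hard the portfolio is to learn. Two markets with the same tail index can have different minimax exponents, depending on whether their extremes come from the common volatility or from the shocks. For non-elliptical shocks, the sample covariance can be slow and normalising by length can be inconsistent (Remark~\ref{rem:tyler}).

\bmhead{Limitations}
The model has one volatility factor, independent of the shocks, so it excludes leverage effects and GARCH feedback. Both rules use the class parameters $(\kappa,q,K,L)$. The linear-programming rule also requires a known location and $\kappa>2$. For finite $q$ the upper and lower bounds differ by a subpolynomial factor. The results require $n/p$ to be large, the constants are not optimised, and we make no claim about performance at realistic sample sizes.

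\section{Conclusion}\label{sec:conclusion}

With a heavy-tailed common volatility, the minimum-variance portfolio can be learned polynomially faster than the covariance matrix, without any symmetry assumption. The plug-in exponent falls short of the parametric one by $(4-\kappa)/\kappa$. The optimal exponent falls short by $(4-\kappa)/(2q-\kappa)$ for shocks with $q$ moments, and asymptotically by $(4-\kappa)/(\kappa\log\log(n/p))$ for sub-Gaussian shocks. Both results come from continuing the ratio \eqref{eq:ratio} from order $\kappa/2$ to order two. It remains open whether similar gains survive several volatility factors or feedback from shocks to volatility.

\end{document}
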